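# Optimal Estimation of Mixed Membership Models Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for the community matrix of the Mixed Membership Stochastic Block Model at every level of sparsity, when the memberships follow an unknown law with positive mass at the pure nodes. The rate is attained by a polynomial-time algorithm, *successive refinement overlapping clustering* (SROC). If the communities have distinct expected degrees, no spectral condition is needed: consistent estimation is possible exactly when the average degree is at least $n^{-o(1)}$. More generally, it suffices that no communities can be merged, in an explicit sense, without losing an eigenvector above the Kesten–Stigum threshold. For subcritical graphs this condition is also necessary.

## 1 Introduction

Nodes of a network often take part in several communities. The Mixed Membership Stochastic Block Model (MMSB) [2] describes this by a membership vector for each of the $n$ nodes and a $K\times K$ matrix $B$ of interactions between communities. Most estimators of $B$ with guarantees have three stages:

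1. The nodes are embedded using eigenvectors of the adjacency matrix.
2. The vertices of a simplex are located among the embedded points.
3. The parameters are read off from these vertices.

Panov, Slavnov and Ushakov [14] analysed such a method, SPOC, for memberships drawn from an arbitrary law with positive mass at the pure nodes. Their bound on the relative error is $K\sqrt{\log n/(\rho^2n)}$, where $\rho$ is the scale of the edge probabilities. They conjectured that another algorithm gains a factor $\sqrt n$, and they asked for lower bounds.

Write $d=n\rho$. Sharper analyses [10, 11] give error $d^{-1/2}$ up to logarithms. Noskov and Panov [13] improve on this in dense graphs by averaging pure nodes, under further conditions on the memberships. All these methods locate individual nodes accurately, so they need growing degrees.

Two other approaches work at bounded degree. Bickel, Chen and Levina [3] use tree counts for non-overlapping block models, under a linear independence condition. Abbe, Li and Sly [1] consistently estimate the part of a constant-degree graphon whose eigenvalues exceed the Kesten–Stigum threshold. Neither gives a rate for $B$ in the MMSB, or a necessary and sufficient condition for estimating it.

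We prove the following.

1. The minimax rate in the model of [14] is $d^{-1/2}(\log n)^{-3/2}$ for $d\ge\log n$. Thus the conjectured gain is impossible uniformly over that model.
2. Consistency persists far below $d=\log n$. Under an explicit resolvability condition the minimax rate at constant degree is $(\log\log n/\log n)^2$.
3. The condition allows all nontrivial eigenvalues to lie below the Kesten–Stigum threshold. For almost every $B$ it holds at every degree, and consistency then extends to $d=n^{-o(1)}$, where almost all nodes may be isolated.
4. In the subcritical regime the condition is necessary.

Section 2 defines the model and the condition, and Section 3 presents the algorithm. Section 4 states the guarantees, Section 5 gives examples and Section 6 concludes. The analysis, tools and proofs follow the references.

## 2 Mixed membership stochastic block model

### 2.1 The model

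Fix $K\ge2$. The rows $\theta_1,\dots,\theta_n$ of $\Theta$ are independent with an unknown law $\mu$ on the probability simplex, whose vertices are $e_1,\dots,e_K$. Given $\Theta$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$P_{ij}=\rho\,\theta_iB\theta_j^{T},$$
and $A_{ii}=0$. The matrix $B\in[0,1]^{K\times K}$ is symmetric and unknown. The scale $\rho\in(0,1]$ is treated as known. We write $\sigma_K$ for the $K$-th singular value.

**Condition 1 (Pure nodes and conditioning).** We have $\sigma_K(B)\ge\gamma$ and $\mu(\{e_k\})\ge\gamma$ for every $k$.

For $\gamma>0$ these pairs $(B,\mu)$ form a set $\mathcal M_\gamma$, which is compact when measures carry the weak topology. The loss is
$$\operatorname{err}(\hat B,B)=\min_\Pi\|\hat B-\Pi B\Pi^T\|_F,$$
where $\Pi$ ranges over permutation matrices. Throughout,
$$d=n\rho,\qquad L=\log n,\qquad \tau=e+L/d,\qquad \pi=\mathbb E\theta,\qquad \Sigma=\mathbb E\,\theta^T\theta\succeq\gamma I .$$

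The eigenvalues of $B\Sigma$ are the nonzero eigenvalues of the operator with kernel $\theta B\theta'^T$ on $L^2(\mu)$. They are real. The largest one, $\lambda_1$, is the operator norm, and every eigenvalue satisfies $\gamma^2\le|\lambda|\le\lambda_1\le1$.

### 2.2 Identifiability

An eigenvector $v$ of $B\Sigma$ with eigenvalue $\lambda$ is *informative at degree $d$* if $d\lambda^2>\lambda_1$. This is the Kesten–Stigum condition.

For $S\subset\{1,\dots,K\}$ let $\theta(S)$ be the sum of the coordinates of $\theta$ in $S$. A partition of the communities into groups is a *merging* if the following hold for every group $S$.

- **(a)** The sum $\sum_{l\in S}B_{kl}\pi_l$ depends on $k$ only through the group of $k$.
- **(b)** For $k\in S$, the conditional mean of the $k$-th coordinate of $\theta$, given all group totals, is $\theta(S)\pi_k/\pi(S)$.

The partition into singletons is always a merging. We call any other merging *proper*.

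**Condition 2 (Resolvability at degree $d_0$).** There is no proper merging such that all eigenvectors informative at degree $d_0$ are constant on its groups.

To see where the condition comes from, define for row vectors $m_1,\dots,m_p$
$$\Phi(m_1,\dots,m_p)=\mathbb E\Big[\theta\prod_{t=1}^p\theta Bm_t^T\Big].$$
For $p=0$ this is $\pi$. A subspace of $\mathbb R^K$ is *invariant* if it is closed under $\Phi$ for every $p\ge0$. Let $\pi_S$ be $\pi$ with the coordinates outside $S$ set to zero.

**Theorem 1.** *Under Condition 1, the invariant subspaces are exactly the spaces $\operatorname{span}\{\pi_S\}$, where $S$ runs over the groups of a merging. If Condition 2 also holds, the only invariant subspace containing $(\Sigma v)^T$ for all informative $v$ is $\mathbb R^K$.*

Iterating $\Phi$ is a form of colour refinement, which describes what trees reveal about a general graphon [7, 8]. Theorem 1 shows that, in the presence of pure nodes, refinement can get stuck only by merging whole communities.

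## 3 Algorithm

A *probe matrix* $W\in\mathbb R^{n\times r}$ is computed from the subgraph on a fixed set $U$ of nodes and has zero rows outside $U$. Its *moment matrix* is the unobserved matrix $M=W^T\Theta/n$. Nodes outside $U$ are *fresh*. For a fresh node $i$ with adjacency row $A_i$, the vector
$$S_i=d^{-1}A_iW$$
has conditional mean $\theta_iBM^T$. We need only that $M$ is well conditioned. No individual membership has to be estimated accurately.

Put $d_1=4/\gamma^4$.

> **Algorithm SROC**
>
> **Input:** $A$, $K$, $\rho$, and constants determined by the class of models.
>
> **Output:** an estimate $\hat B$.
>
> 1. Compute initial probes by the spectral step.
> 2. If $d<d_1$, refine the probes $K$ times.
> 3. Split the remaining fresh nodes into halves $V'$ and $V''$. Set $W'_j=(n/|V'|)S_j$ for $j\in V'$, and $W'_j=0$ otherwise.
> 4. Let $\hat\Gamma$ be the best rank-$K$ approximation of $W'^TAW'/(nd)$.
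> 5. Using the nodes of $V''$, compute an estimate $\hat F$ of $F=BM'^T$, where $M'=W'^T\Theta/n$.
> 6. Return $\hat B=\hat F\hat\Gamma^+\hat F^T$, where $+$ denotes the pseudoinverse.

The allocation of nodes in steps 1 and 2 is given in Section 9.4.

### 3.1 Spectral step

This step is applied to a subgraph whose edges have been randomly thinned to bounded average degree. In its description $n$ is the number of nodes of that subgraph.

Set aside a set $V_1$ of $\lceil n/L\rceil$ nodes and call the rest $V_0$. For $i,j\in V_0$, let $Z_{ij}$ count the self-avoiding paths in $V_0$ from $i$ to $j$ with $\ell=\lceil(\log L)^2\rceil$ edges. Let the columns of $Q^0$ be the $\lceil n/L^7\rceil$ leading left singular vectors of $Z$. Obtain $Q$, with rows $q_j$, by setting to zero the rows of $Q^0$ whose squared norm exceeds $L^{-6}$. Form
$$\hat\Omega=\frac{n}{d^2|V_1|}\sum_{i\in V_1}X_i,\qquad X_i=\sum_{j\ne j'\in V_0}A_{ij}A_{ij'}\,q_j^Tq_{j'} .$$
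Let $z_1,\dots,z_K$ be orthonormal eigenvectors for its $K$ largest eigenvalues. The probes are $\sqrt n\,Qz_1,\dots,\sqrt n\,Qz_K$.

If some degree exceeds $L$, an event of vanishing probability, we return zero probes. Otherwise there are $n^{1+o(1)}$ paths to list.

The matrix $Z$ comes from Massoulié [12]; see also [5, 15]. Held-out data are used at this threshold in [9]. Here $Z$ serves only to reduce the dimension by a power of $\log n$, so a Frobenius norm bound suffices and the trace method is not needed.

### 3.2 Successive refinement

Take a layer $V$ of $\lceil n/L\rceil$ fresh nodes. For every $0\le p\le D$ and every tuple $(s_1,\dots,s_p)$ of column indices, append to $W$ the column supported on $V$ with entries
$$\frac{n}{|V|}\,d^{-p}\sum_{j_1,\dots,j_p\text{ distinct}}\ \prod_{t=1}^pA_{ij_t}W_{j_ts_t},\qquad i\in V. \tag{1}$$
The order $D$ is a constant. These weighted star counts, related to the statistics of [1, 3], implement $\Phi$.

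### 3.3 Vertex estimation

The rows of $F$ are the vertices of a simplex with support function $v\mapsto\max_k(Fv)_k$. We estimate this function by polynomial tests that detect an atom just beyond a proposed endpoint. We then fit $K$ vertices to the estimates. Details are in Sections 9.5 and 9.6.

Support functions are used for noisy convex supports in [6]. Chebyshev polynomials and moment matching are standard tools for mixtures [17, 19].

## 4 Provable guarantees for SROC

Define
$$\delta(n,d)=\min\Big\{1,\ \Big(\frac{\log\tau}{L}\Big)^2\min\big(1,\sqrt{L/d}\,\big)\Big\}.$$

**Theorem 2.** *Let $d_0\ge0$ and $\eta>0$. Let $\mathcal C\subset\mathcal M_\gamma$ be a compact set of models that are resolvable at degree $d_0$. There are constants for SROC, and numbers $C,n_0$, all depending only on $K,\gamma,\mathcal C,d_0,\eta$, such that SROC runs in polynomial time and*
$$\sup_{\mathcal C}\mathbb P\big(\operatorname{err}(\hat B,B)>C\delta(n,d)\big)\le\eta$$
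*for all $n\ge n_0$ and all $\rho\in(0,1]$ with $d\ge d_0$.*

The matching lower bound is local.

**Theorem 3.** *Suppose that $B$ has entries in $(0,1)$, that $\sigma_K(B)>\gamma$, and that $\mu(\{e_k\})\ge2\gamma$ for all $k$. For every neighbourhood $\mathcal N$ of $(B,\mu)$ in $\mathcal M_\gamma$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\rho\in(0,1]$,*
$$\inf_{\hat B}\ \sup_{(B',\mu')\in\mathcal N}\mathbb P\big(\operatorname{err}(\hat B,B')\ge c\,\delta(n,d)\big)\ge\tfrac13 .$$

Thus $\delta(n,d)$ is the minimax rate on every class in Theorem 2 that contains such a neighbourhood.

| Degree | Minimax rate |
|---|---|
| $\log n\le d\le n$ | $d^{-1/2}(\log n)^{-3/2}$ |
| $d$ constant | $(\log\log n/\log n)^2$ |
| $1/n\le d\le1/\log n$ | $(\log(1/d)/\log n)^2$ |

The rate conjectured in [14] is $\sqrt{\log n}/d$. Theorem 3 rules it out, as a uniform bound, whenever $d/\log^4n\to\infty$.

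The graph has no giant component when $d\lambda_1<1$ [4]. In this subcritical regime no eigenvector is informative, so Condition 2 says that there is no proper merging. This requirement cannot be weakened.

**Theorem 4.** *Suppose that $(B,\mu)\in\mathcal M_\gamma$ has a proper merging and that $\limsup d\lambda_1<1$. Then there are invertible community matrices $B'$ arbitrarily close to $B$ such that no estimator is consistent under both $(B,\mu)$ and $(B',\mu)$.*

## 5 Examples

**Distinct degrees.** Summing (a) over the groups shows that merged communities have the same expected degree parameter $(B\pi^T)_k$. Hence Theorem 2 applies with $d_0=0$ to all models in $\mathcal M_\gamma$ for which these $K$ numbers are $\gamma$-separated. For small $\gamma$, uniformly consistent estimation on this class is possible if and only if $d\ge n^{-o(1)}$. For fixed $\mu$, two degrees coincide only when $B$ lies on one of finitely many hyperplanes.

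**Large constant degree.** At degree $2/\gamma^4$ all eigenvectors are informative. Theorem 2 then applies to all of $\mathcal M_\gamma$.

**One strong eigenvector.** Let $\mu$ be uniform on three pure nodes. Take
$$B=\tfrac12\mathbf 1\mathbf 1^T+\tfrac14vv^T+b\,uu^T,\qquad v=(1,0,-1)^T,\quad u=(1,-2,1)^T,$$
with $b\ne0$ small. All expected degrees are equal. For $d>18$ the vector $v$ is informative, and its entries are distinct. So all of $B$ can be estimated, however far the eigenvalue of $u$ lies below the threshold.

**Overlap can help.** Let $K=3$ and let $\pi$ be uniform. Let $B$ be invertible and invariant under exchanging communities 1 and 2, and let community 3 have a different degree. With pure nodes only, $\{1,2\},\{3\}$ is a merging, and Theorem 4 applies. Now move a small, equal amount of mass from $e_1$ and $e_3$ to $(e_1+e_3)/2$. Property (b) fails, and $B$ can be estimated at every constant degree.

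## 6 Conclusions

The community matrix can be estimated in graphs far too sparse to reveal individual memberships. We have found the optimal rate and, for subcritical graphs, the exact obstruction.

We do not claim that Condition 2 is necessary when there is a giant component, and the exact boundary there remains open. The number $K$ is fixed throughout. The algorithm is designed for the proof, and we have not tested it numerically.

## References

1. E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.* 51, 2023.
2. E. Airoldi, D. Blei, S. Fienberg, E. Xing. Mixed membership stochastic blockmodels. *JMLR* 9, 2008.
3. P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2011.
4. B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 2007.
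5. C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46, 2018.
6. V.-E. Brunel, J. Klusowski, D. Yang. Estimation of convex supports from noisy measurements. arXiv:1804.09879.
7. J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.
8. J. Hladký, E. K. Hng, A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
9. S. Hopkins, D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
10. J. Jin, Z. T. Ke, S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
11. X. Mao, P. Sarkar, D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
12. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
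13. F. Noskov, M. Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
14. M. Panov, K. Slavnov, R. Ushakov. Consistent estimation of mixed memberships with successive projections. arXiv:1707.01350.
15. L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5, 2022.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
17. R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
18. P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.
19. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

## 7 Consistency analysis

The constants $c,C>0$ may change from line to line and never depend on $n$ or $\rho$. For Theorem 2 we may assume that
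$$\tau\le n^{c_*}, \tag{2}$$
where the small constant $c_*$ is chosen last. Indeed, if (2) fails then $\delta(n,d)$ is bounded below, and the algorithm may return zero. Under (2), $\delta(n,d)\le c_*^2$. Note also that $e\le\tau\le e+1$ when $d\ge L$.

### 7.1 Construction of probes

Consider $n\to\infty$ and models $(B_n,\mu_n)\to(B,\mu)$ in $\mathcal M_\gamma$. We say that $W$ *reaches* $m\in\mathbb R^K$ if there are random row vectors $a=O_P(1)$ with $aM\to m$ in probability. The vectors $a$ need not be observable. The reached vectors form a subspace. If this subspace is $\mathbb R^K$, then $1/\sigma_K(M)=O_P(1)$.

**Lemma 1.** *If $d\to d_0\in(0,\infty)$, the spectral step returns $K$ columns of squared norm at most $n$. They reach $(\Sigma v)^T$ for every $v$ that is informative at degree $d_0$ in the limit model.*

**Lemma 2.** *Let $d\le d_1$. Suppose that $W$ has a bounded number of columns, that $M=O_P(1)$, and that $\max|W_{js}|\le\tau^C$ with probability tending to one. For small $c_*$, refinement preserves these properties, with a larger $C$. If $W$ reaches $m_1,\dots,m_p$ and $p\le D$, the refined matrix reaches $\Phi(m_1,\dots,m_p)$.*

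Together with Theorem 1 these lemmas give a uniform statement.

**Proposition 1.** *Under the assumptions of Theorem 2 and (2), steps 1 and 2 produce $r\le C$ columns and leave at least $n/(C\tau)$ nodes fresh. For large $n$, with probability at least $1-\eta/2$,*
$$\max|W_{js}|\le\tau^C,\qquad c\le\sigma_K(M)\le\|M\|\le C. \tag{3}$$
*If $d\ge d_1$, then $r=K$.*

### 7.2 Estimation of the simplex

**Proposition 2.** *Put $\Gamma=M'BM'^T$, and fix a set of at most $n^C$ unit vectors $v\in\mathbb R^r$. There are polynomial-time estimates $\hat h(v)$ such that, conditionally on (3), the following hold with probability $1-o(1)$, uniformly in the model:*
$$c\le\sigma_K(M')\le\|M'\|\le C,\qquad \|\hat\Gamma-\Gamma\|\le\delta(n,d),$$
$$\max_v\big|\hat h(v)-\max_k(Fv)_k\big|\le C\delta(n,d).$$

## 8 Tools

**Matrix Bernstein inequality** [16]. Let $Y_i$ be independent, centred, symmetric $N\times N$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le s^2$. Then
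$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2s^2+2bt/3}\Big).$$

**Pseudoinverses** [18]. If $X$ and $Y$ have equal rank, then $\|X^+-Y^+\|\le2\|X^+\|\|Y^+\|\|X-Y\|$.

**Degrees.** A sum $N$ of independent Bernoulli variables with $\mathbb EN\le d$ satisfies
$$\mathbb P(N\ge s)\le(ed/s)^s,\qquad \mathbb EN^s\le(d+s)^s \tag{4}$$
for positive integers $s$. The second bound follows by induction from $\mathbb EN^s\le d\,\mathbb E(N+1)^{s-1}$ and Minkowski's inequality.

**Chebyshev polynomials.** We have $|T_k|\le1$ on $[-1,1]$, $T_k(\cosh x)=\cosh kx$, and $T_k(1+y)\ge1+k^2y$ for $y\ge0$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$.

**Lemma 3.** *For $k\ge1$ and $R>0$ put $\varepsilon=R\sin^2(\pi/(4k))\ge R/(4k^2)$. There are probability measures $\nu_0$ on $[0,R]$ and $\nu_1$ on $[\varepsilon,R]$ whose first $k$ moments agree, whose mean is $R/(2k)$, and which satisfy $\nu_0(\{0\})\ge1/2$ and $\nu_1(\{\varepsilon\})\ge1/2$.*

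*Proof.* The Fejér kernel $f(x)=\sin^2(kx/2)/(k\sin^2(x/2))$ is a nonnegative trigonometric polynomial of degree $k-1$ with average one. Put $x_j=j\pi/(2k)$ for $0\le j<4k$. Place mass $f(x_j)/(2k)$ at the point $R\sin^2(x_j/2)$, using even $j$ for $\nu_0$ and odd $j$ for $\nu_1$.

Averaging over $2k$ equally spaced angles is exact for trigonometric polynomials of degree less than $2k$. This gives total mass one, the equality of moments, and the mean. Finally, $\nu_0(\{0\})=1/2$ and $\nu_1(\{\varepsilon\})=1/(2k^2\sin^2(\pi/(4k)))\ge8/\pi^2$. ∎

## 9 Proofs

### 9.1 Proof of Theorem 1

Take a merging and let $\mathcal U=\operatorname{span}\{\pi_S\}$. For $m\in\mathcal U$, property (a) makes $\theta Bm^T$ a function of the group totals. For any such function $f$, property (b) gives $\mathbb E[\theta f]\in\mathcal U$. Hence $\mathcal U$ is invariant.

Conversely, let $\mathcal U$ be invariant. It contains $\pi$. Put $\mathcal V=\{Bm^T:m\in\mathcal U\}$, and let the columns of a matrix $V$ be a basis of $\mathcal V$. Invariance with $p=1$ places the rows of $V^T\Sigma$ in $\mathcal U$. Since $B$ and $\Sigma$ are invertible, these rows are a basis of $\mathcal U$. Therefore
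$$J=V(V^T\Sigma V)^{-1}V^T\Sigma$$
is idempotent, with column space $\mathcal V$ and row space $\mathcal U$.

Let $\bar\theta=\mathbb E[\theta\mid\theta V]$. If a column vector $y$ is orthogonal to $\mathcal U$, invariance shows that $\theta y$ is orthogonal in $L^2(\mu)$ to every polynomial in $\theta V$. As $\theta V$ is bounded, these polynomials are dense among its square-integrable functions. So $\bar\theta y=0$. Thus $\bar\theta\in\mathcal U$ almost surely, and since $\bar\theta V=\theta V$,
$$\bar\theta=\bar\theta J=\theta J\quad\text{almost surely}. \tag{5}$$

The vector $\bar\theta$ lies in the simplex, and every $e_k$ is an atom of $\mu$. By (5), every row of $J$ is a probability vector. Moreover $\pi J=\pi$, and all entries of $\pi$ are positive. So the Markov chain $J$ has no transient states, and it splits into irreducible classes. Since $J^2=J$, each row is stationary on its class. Row $k$ therefore equals $\pi_S/\pi(S)$, where $S$ is the class of $k$.

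It follows that $\mathcal U=\operatorname{span}\{\pi_S\}$ and that $\mathcal V$ consists of the vectors constant on classes. The inclusion $B\pi_S^T\in\mathcal V$ is (a), and (5) is (b).

Finally, $(\Sigma v)^T\in\mathcal U$ if and only if $v\in\mathcal V$. If this holds for all informative $v$, Condition 2 forces the classes to be singletons. ∎

### 9.2 Proof of Lemma 1

The norm bound follows from $\|Q\|\le1$. In this proof $B,\mu,\Sigma$ refer to the $n$-th model. Let $N=|V_0|$, and let $\mathcal T$ be the operator on $L^2(\mu)$ with kernel $N\rho\,\theta B\theta'^T$. Its norm is $\alpha_1=N\rho\lambda_1$.

An informative eigenvector of the limit model is a limit of bounded linear combinations of unit eigenvectors $v$ of $B\Sigma$ whose scaled eigenvalues $\alpha=N\rho\lambda$ satisfy
$$\alpha^2\ge(1+c)\alpha_1 .$$
It suffices to approximate $(\Sigma v)^T$ for such a sequence $v$. Note that $\alpha_1\ge|\alpha|>1$. Put $\phi(\theta)=\theta v$, so that $|\phi|\le1$ and $\mathcal T\phi=\alpha\phi$. With $\Theta$ restricted to $V_0$, define
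$$\psi=\alpha^{-\ell}Z\Theta v .$$

**Path counts.** We claim that
$$\mathbb E\|Z\|_F^2\le Cn\alpha_1^\ell,\qquad \mathbb E\|\psi\|^2\le Cn,\qquad \psi^T\Theta/n=(\Sigma v)^T+o_P(1). \tag{6}$$

Two paths of length $\ell$ have at most $(\ell+2)^{\ell+1}=n^{o(1)}$ overlap patterns. A pattern whose union has $a$ vertices and $b$ edges has expected count at most $n^a\rho^b=n^{a-b+o(1)}$. Hence all intersecting pairs together contribute $n^{1+o(1)}$. Those whose union contains a cycle contribute $n^{o(1)}$.

The sum $\|Z\|_F^2$ counts pairs of paths with the same endpoints. If their union is a tree, the paths coincide. Such pairs contribute at most $N\langle1,\mathcal T^\ell1\rangle\le N\alpha_1^\ell$. This proves the first claim.

The sum $\|Z\Theta v\|^2$ runs over pairs with the same starting node. If their union is a tree, they share an initial segment of $t$ edges and no other vertices. Such pairs contribute at most
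$$N\big\langle1,\mathcal T^t(\mathcal T^{\ell-t}\phi)^2\big\rangle\le N\alpha^{2\ell}(\alpha_1/\alpha^2)^t .$$
Summing over $t$ proves the second claim.

The mean of $\psi^T\Theta/n$ is $(1+o(1))\mathbb E[\theta\phi(\theta)]=(1+o(1))(\Sigma v)^T$. Vertex-disjoint paths give independent terms, so each coordinate has variance at most $n^{-1+o(1)}$. This proves (6).

**Reduction of dimension.** The squared singular values of $Z$ omitted from $Q^0$ are at most $L^7\|Z\|_F^2/n$. Hence
$$\|\psi-Q^0Q^{0T}\psi\|^2=O_P\big(nL^7(\alpha_1/\alpha^2)^\ell\big)=o_P(n).$$
At most $L^6\lceil n/L^7\rceil=o(n)$ rows of $Q^0$ are set to zero. Put
$$H=Q^T\Theta/\sqrt n,\qquad y=Q^{0T}\psi/\sqrt n .$$
By (6) and the Cauchy–Schwarz inequality,
$$\|y\|=O_P(1),\qquad y^TH=(\Sigma v)^T+o_P(1). \tag{7}$$

**Use of the held-out nodes.** Condition on the memberships and edges in $V_0$. The $X_i$ are then independent. Restoring the terms $j=j'$ in their expectation gives
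$$\|\mathbb E\hat\Omega-\Omega\|\le1/n,\qquad \Omega:=HB\Sigma BH^T\succeq\gamma^3HH^T .$$

Replace $X_i$ by zero when $i$ has more than $L$ neighbours in $V_0$. By (4) this event has probability smaller than any power of $n$, so its effect on $\hat\Omega$ and on $\mathbb E\hat\Omega$ is negligible.

Let $G_i$ be the matrix whose rows are the $q_j$ for the neighbours $j$ of $i$. Then $X_i=G_i^T(\mathbf 1\mathbf 1^T-I)G_i$. With at most $L$ neighbours we have $\|G_i\|^2\le L^{-5}$. Thus, after truncation,
$$\|X_i\|\le L^{-4},\qquad \mathbb EX_i^2\preceq L^{-3}\,\mathbb EG_i^TG_i\preceq L^{-3}\rho I .$$
The normalising factor in $\hat\Omega$ is at most $CL$. Matrix Bernstein with $b=CL^{-3}$ and $s^2=CL^{-2}$ gives $\|\hat\Omega-\Omega\|=o_P(1)$.

The matrix $\Omega$ has rank at most $K$. By Weyl's inequality, every unit vector $z$ orthogonal to $z_1,\dots,z_K$ satisfies
$$\gamma^3\|z^TH\|^2\le z^T\Omega z\le2\|\hat\Omega-\Omega\| .$$
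Therefore $y^TH=\sum_s(y^Tz_s)\,z_s^TH+o_P(1)$. The vectors $z_s^TH$ are the rows of the moment matrix, so (7) completes the proof. ∎

### 9.3 Proof of Lemma 2

All degrees are at most $L$ with probability tending to one. Since $L/d\le\tau$ and $L\le d_1\tau$, the entries (1) are then bounded by a fixed power of $\tau$.

Condition on the memberships and edges in $U$, and let $M_s$ be the rows of $M$. The moment vector of column (1) is an average of $|V|$ independent, identically distributed vectors. By (4) their second moments are at most $\tau^{C'}$ for a constant $C'$.

If repeated indices were allowed in the product of the means $P_{ij_t}$, the expectation would be exactly $\Phi_n(M_{s_1},\dots,M_{s_p})$, where $\Phi_n$ belongs to the $n$-th model. There are at most $p^2n^{p-1}$ tuples with a repetition, and each contributes at most $(\tau^C/n)^p$. By (2), the new row of the moment matrix is therefore
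$$\Phi_n(M_{s_1},\dots,M_{s_p})+o_P(1).$$
This is $O_P(1)$. The maps $\Phi_n$ are multilinear and converge to $\Phi$. Taking linear combinations of the new rows, with products of the coefficients that reach $m_1,\dots,m_p$, proves the last claim. ∎

### 9.4 Proof of Proposition 1

We use two observations. First, a bound $O_P(1)$ that holds along every convergent sequence of models, with any admissible degrees, holds uniformly on $\mathcal C$ for large $n$. Otherwise a violating sequence would have a convergent subsequence. Second, if $\|w\|^2\le n$, clipping the entries of $w$ to $[-b,b]$ changes $w^T\Theta/n$ by at most $1/b$.

**The case $d\ge d_1$.** Apply the spectral step to half of the nodes, keeping each edge with probability $d_1/d$. The degree parameter of this graph tends to $2/\gamma^4$, so all eigenvectors are informative. Lemma 1 gives $1/\sigma_K(M)=O_P(1)$, and $\|M\|\le\sqrt K$. Clipping at a large enough constant gives (3).

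**The case $d<d_1$.** We first choose $D$. Let $\mathcal U_0$ be the span of the vectors $(\Sigma v)^T$ with $v$ informative at degree $d_0$. Obtain $\mathcal U_{t+1}$ from $\mathcal U_t$ by adjoining all values of $\Phi$ of order at most $D$ on $\mathcal U_t$ and taking the span.

With unrestricted orders, the dimension increases until the space is invariant. Theorem 1 then gives $\mathcal U_K=\mathbb R^K$. A basis uses finitely many applications of $\Phi$, so a finite $D$ suffices for each model.

The same $D$ works for nearby models. Indeed, $\Phi$ is continuous in the model, and, since the inequality $d_0\lambda^2>\lambda_1$ is strict, each vector of $\mathcal U_0$ is close to the corresponding space of a nearby model. By compactness one $D$ works on all of $\mathcal C$.

Now reserve $K+1$ layers of $\lceil n/L\rceil$ nodes. If $d_0>0$, apply the spectral step to the other nodes, keeping each edge with probability $d_0/d$, and clip the probes at $L$. If $d_0=0$, start with no columns. In both cases $\mathcal U_0$ is reached.

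Refine on $K$ of the layers. By Lemma 2 the result reaches $\mathbb R^K$ and satisfies (3). The last layer is still fresh and has at least $n/(d_1\tau)$ nodes. ∎

### 9.5 Proof of Proposition 2

**The new probes.** Condition on the memberships and edges in $U$, and assume (3). By (4), all degrees into $U$ are at most $C(d+L)\le Cd\tau$ with probability $1-o(1)$. Hence $\max|W'_{js}|\le\tau^C$.

The matrix $M'=|V'|^{-1}\sum_{j\in V'}S_j^T\theta_j$ has mean $MB\Sigma$, and its entries have variance at most $\tau^C/n$. This proves the bounds on $M'$.

The edges inside $V'$ were not used to construct $W'$. Given $W'$ and $\Theta$, the entries of $W'^TAW'/(nd)-\Gamma$ have mean $O(\tau^C/n)$ and variance at most $\tau^C/(nd)$. Under (2), $\tau^C/\sqrt{nd}=o(\delta(n,d))$. Passing to the best rank-$K$ approximation at most doubles the error in operator norm. This proves the bound on $\hat\Gamma$.

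**Reduction to a test.** Now condition on all memberships and edges in $U\cup V'$. The nodes of $V''$, together with their edges to $U\cup V'$, are independent and identically distributed.

Choose a constant $C_0\ge4\|F\|$. For a unit vector $v$ put $u=W'v/C_0$, so that $\max|u_j|\le b:=\tau^C$. For $i\in V''$ define
$$x_i=d^{-1}\sum_jP_{ij}u_j=\theta_iFv/C_0\in[-\tfrac14,\tfrac14].$$
Its largest possible value is $h=\max_k(Fv)_k/C_0$, and this value has probability at least $\gamma$.

Below we construct $\varepsilon\asymp\delta(n,d)$, with $\varepsilon\le1/8$, and a function $g\ge0$ with two properties.

1. We have $g\le1$ on $[-3/4,0]$ and $g\ge3/\gamma$ on $[\varepsilon,2\varepsilon]$.
2. For $|t|\le1/2$, each node of $V''$ gives a statistic with mean $\mathbb Eg(x_i-t)+o(1)$ and second moment at most $n^{2/3}$.

These properties suffice. Split $V''$ into $\lceil L^2\rceil$ groups of size at least $n^{0.9}$, and take the median of the group means. By the inequalities of Chebyshev and Hoeffding, the median is within $1/2$ of $\mathbb Eg(x_i-t)$ except with probability $e^{-cL^2}$. A union bound covers all the vectors $v$ and an $\varepsilon$-grid of values $t\in[-1/2,1/2]$.

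The expectation $\mathbb Eg(x_i-t)$ is at most 1 for $t\ge h$, and at least 3 for $t\in[h-2\varepsilon,h-\varepsilon]$. So the largest grid point whose median is at least 2 lies within $2\varepsilon$ of $h$. Multiplying it by $C_0$ gives $\hat h(v)$.

It remains to construct $g$. Let $C_1$ be a large constant.

**The case $d\le C_1L$.** Take
$$g(y)=T_k(1+y)^2,\qquad \varepsilon=3/(\gamma k^2).$$
Property 1 follows from Section 8. Expand $g(x-t)$ in powers of $x$. Its degree is $2k$, and the absolute values of its coefficients sum to at most $C^k$. Replace $x_i^p$ by
$$d^{-p}\sum_{j_1,\dots,j_p\text{ distinct}}\ \prod_{s=1}^pA_{ij_s}u_{j_s},$$
which is a multiple of an elementary symmetric polynomial and is computable in polynomial time.

This statistic has bias at most $p^2b^p/n$. By (4) its $L^2$ norm is at most $(b(1+2p/d))^p$. For $k\le L$, the resulting estimate of $g(x_i-t)$ therefore has $L^2$ norm at most $\tau^{C_2k}$ and bias at most $\tau^{C_2k}/n$, for a constant $C_2\ge1$.

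Choose $k=\lfloor L/(4C_2\log\tau)\rfloor$. Then $\tau^{C_2k}\le n^{1/4}$, which gives property 2. For small $c_*$ the integer $k$ is large, so $\varepsilon\le1/8$ and $\varepsilon\asymp\delta(n,d)$.

**The case $d>C_1L$.** Now $r=K$ and $b\le C$. We first estimate $P_{ij}$ for $i\in V''$ and $j\in V'$ without using the edges between these two sets. We have
$$P_{ij}=\rho\,(\theta_iBM^T)\,(M'BM^T)^{-1}\,(\theta_jBM'^T)^T .$$
Replace the three expressions in parentheses by
$$S_i,\qquad |V'|^{-1}\sum_{l\in V'}S_l^TS_l,\qquad d^{-1}A_jW',$$
respectively. Clip the result to $[0,\rho]$ and call it $\tilde P_{ij}$.

The first replacement has mean squared error at most $C/d$. By the scalar Bernstein inequality, with probability $1-o(1)$ we have, for all $j\in V'$,
$$\|S_j-\theta_jBM^T\|+\|d^{-1}A_jW'-\theta_jBM'^T\|\le C\sqrt{L/d}.$$
This event is determined by the variables on which we conditioned, and we assume it. Since $M'BM^T=|V'|^{-1}\sum_lS_l^T\theta_lBM^T$, the second replacement also has error at most $C\sqrt{L/d}$. For large $C_1$ its inverse is bounded. Consequently
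$$\mathbb E\sum_{j\in V'}(P_{ij}-\tilde P_{ij})^2\le Cn\rho^2L/d=C\rho L. \tag{8}$$

For a small constant $a>0$ put
$$k=\lfloor a\sqrt{dL}\rfloor,\qquad R=a\sqrt{L/d},\qquad \varepsilon=\frac{15}{\gamma k^2R},$$
$$g(y)=T_k\big(1+\cos(y-R)-\cos R\big)^2 .$$
Then $\varepsilon\asymp\delta(n,d)$, and $2\varepsilon\le R$ for large $n$. On $[-3/4,0]$ the argument of $T_k$ lies in $[-1,1]$. For $0\le y\le R$ it is at least $1+Ry/5$. This proves property 1.

The argument of $T_k$ always lies in $[-1,\cosh R]$, so $g\le e^{2kR}\le n^{2a^2}$ everywhere. Write $g(y)=\sum_{|\omega|\le2k}g_\omega e^{\mathrm i\omega y}$. Parseval's identity and $d\le n$ give
$$\sum_\omega|g_\omega|\le\sqrt{4k+1}\,n^{2a^2}\le n^{0.3}. \tag{9}$$

Put $\zeta_j=\mathrm i\omega u_j/d$, and estimate $e^{\mathrm i\omega x_i}$ by
$$Y_\omega=\prod_{j\in V'}e^{\zeta_j\tilde P_{ij}}\big(1+\zeta_j(A_{ij}-\tilde P_{ij})\big).$$
Given $\theta_i$ and $S_i$, the factors are independent. Since $\zeta_j$ is purely imaginary and $\mathbb E(A_{ij}-\tilde P_{ij})^2\le2\rho$,
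$$\mathbb E|Y_\omega|^2\le\exp(8k^2b^2/d)\le n^{0.01}$$
for small $a$.

Write $\xi_j=\zeta_j(P_{ij}-\tilde P_{ij})$ and $\Delta=\sum_j|\xi_j|^2$. The conditional mean of $Y_\omega$ is
$$e^{\mathrm i\omega x_i}\prod_j(1+\xi_j)e^{-\xi_j}.$$
The $j$-th factor is within $|\xi_j|^2/2$ of one, so the product is within $\Delta e^\Delta$ of one. We always have $e^\Delta\le n^{0.01}$, and (8) gives $\mathbb E\Delta\le CL^2/n$.

By (9), the statistic $\operatorname{Re}\sum_\omega g_\omega e^{-\mathrm i\omega t}Y_\omega$ has bias $o(1)$ and second moment at most $n^{0.61}$. This proves property 2. ∎

### 9.6 Proof of Theorem 2

Write $\delta=\delta(n,d)$. Apply Proposition 1, and then Proposition 2 with a $\delta$-net of the unit sphere. Choose $\hat F$ from a $\delta$-net of the $K\times r$ matrices of norm at most $C_0$ so as to minimise
$$\max_v\big|\max_k(\hat Fv)_k-\hat h(v)\big|.$$
Both nets have polynomial size, because $r\le C$ and $1/\delta\le n$.

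The convex hulls of the rows of $F$ and of $\hat F$ then have support functions within $C\delta$ on the whole sphere. So their Hausdorff distance is at most $C\delta$.

The map $x\mapsto xF^+$ is $C$-Lipschitz and gives the barycentric coordinates on the true simplex. For each $k$, some row of $\hat F$ therefore has $k$-th coordinate at least $1-C\delta$. That row is within $C\delta$ of the true simplex, and hence within $C\delta$ of its $k$-th vertex. For small $\delta$ these $K$ rows are distinct. Thus $\|\hat F-\Pi F\|\le C\delta$ for a permutation matrix $\Pi$.

Since $M'$ has full column rank,
$$\Gamma^+=(M'^+)^TB^{-1}M'^+,\qquad F\Gamma^+F^T=B .$$
In particular $\|\Gamma^+\|\le C$, and the pseudoinverse bound gives $\|\hat\Gamma^+-\Gamma^+\|\le C\delta$. Therefore $\|\hat B-\Pi B\Pi^T\|_F\le C\delta$. The failure probability is at most $\eta/2+o(1)$. ∎

### 9.7 Proof of Theorem 3

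**Two models.** Write $\theta(s)=(1-s)e_1+se_2$. As the entries of $B$ lie in $(0,1)$, there is $\kappa>0$ such that $\theta B\theta'^T\in[0,1]$ on the larger simplex $\Delta^*$ with vertices $\theta(-\kappa),e_2,\dots,e_K$.

Take $\nu_0,\nu_1,\varepsilon$ from Lemma 3, with $R\le1$ and $k$ chosen below. For $h=0,1$, obtain $\mu_h$ from $\mu$ by replacing the atom at $e_1$ with the law of $\theta(s-\varepsilon)$, $s\sim\nu_h$, scaled to the same mass.

The measure $\mu_1$ is supported on the original simplex. The measure $\mu_0$ is supported on the simplex with vertices $\theta(-\varepsilon),e_2,\dots,e_K$. Each gives mass at least $\gamma$ to every vertex of its own simplex. In barycentric coordinates, $\mu_0$ defines an MMSB with matrix
$$B'=NBN^T,\qquad N=I+\varepsilon\,e_1^T(e_1-e_2).$$
By the formula for the mean in Lemma 3, both models lie in $\mathcal N$ once $k$ exceeds a constant $k_0$.

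Put $y=(e_1-e_2)B\ne0$. Then $B'-B=\varepsilon(e_1^Ty+y^Te_1)+O(\varepsilon^2)$, and the matrix in parentheses is nonzero. The permuted copies of $B$ that differ from $B$ are at a fixed positive distance from it. After increasing $k_0$ we obtain
$$\operatorname{err}(B',B)\ge c\varepsilon\ge cR/(4k^2). \tag{10}$$

**A common construction of the graph.** Draw an Erdős–Rényi graph with edge probability $\rho$. Give each node a sequence of independent random vertices of $\Delta^*$, drawn according to its barycentric coordinates in $\Delta^*$. For each edge, take one unused vertex $z$ from one endpoint and one unused vertex $z'$ from the other. Keep the edge with probability $zBz'^T$. Under either hypothesis this produces the required graph.

If all Erdős–Rényi degrees are at most $m$, only $m$ draws per node are needed. The hypotheses differ only at nodes from the modified atom. There the draws are Bernoulli variables with parameter
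$$p=p_0+\frac{s-\varepsilon}{1+\kappa},\qquad p_0=\frac{\kappa}{1+\kappa}.$$
The first $k$ moments of $p$ agree under the two hypotheses.

**The case $d\le L$.** Take $R=1$ and $m=k=\max(k_0,\lceil CL/\log\tau\rceil)$. The laws of the $m$ draws then coincide. For large $C$ we have $k/(ed)\ge\sqrt\tau$. By (4), some degree exceeds $m$ with probability at most $n\tau^{-k/2}=o(1)$.

**The case $d>L$.** Take $m=\lceil10d\rceil$, $k=\lceil10L\rceil$ and $R=a\sqrt{L/d}$, with $a$ small. Again all degrees are at most $m$ with probability $1-o(1)$.

Relative to independent Bernoulli($p_0$) variables $Y_1,\dots,Y_m$, the likelihood at $p$ is
$$\prod_{j=1}^m\Big(1+\frac{(p-p_0)(Y_j-p_0)}{p_0(1-p_0)}\Big).$$
Expand this product into orthogonal terms and average over $p$. The terms of degree at most $k$ agree under the two hypotheses. Since $|p-p_0|\le R$, the squared $L^2$ distance between the two averages is at most
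$$4\sum_{j>k}\binom mj\Big(\frac{R^2}{p_0(1-p_0)}\Big)^j\le4\sum_{j>k}e^{-j}\le4n^{-10}.$$
Here we used $\binom mj\le(em/k)^j$ and the smallness of $a$. The total variation distance is therefore at most $n^{-5}$ per node.

In both cases the two laws of the graph are at total variation distance $o(1)$, uniformly in $\rho$, and $R/k^2\ge c\,\delta(n,d)$. By (10) and the triangle inequality, an estimator that is accurate under both models would distinguish them. So under one of them the error is at least $c\,\delta(n,d)$ with probability at least $1/2-o(1)$. ∎

### 9.8 Proof of Theorem 4

Let $J$ be the matrix whose $k$-th row is $\pi_S/\pi(S)$, where $S$ is the group of $k$. Put
$$\bar\theta_i=\theta_iJ,\qquad h_i=\theta_i-\bar\theta_i,\qquad B_t=(1-t)B+tJBJ^T .$$
For $t\in[0,1]$ the entries of $B_t$ lie in $[0,1]$. The matrix $JBJ^T$ is singular, so it differs from $B$. For small $t>0$, therefore, $B_t$ is invertible and $\operatorname{err}(B_t,B)>0$.

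By (a), the vector $B\bar\theta_j^T$ is constant on groups, while $h_i$ has zero group totals. So the edge probabilities under $B_t$ are
$$P^t_{ij}=\bar P_{ij}+(1-t)\rho\,h_iBh_j^T,\qquad \bar P_{ij}=\rho\,\bar\theta_iB\bar\theta_j^T .$$
By (b), the $h_i$ are independent and centred given all the $\bar\theta_i$. Let $\mathbb P_t$ be the law of the graph under $B_t$. We show that all these laws dominate a common part of $\mathbb P_1$.

**Likelihood of a forest.** Condition on the $\bar\theta_i$, and fix a forest $G$ of positive conditional $\mathbb P_1$-probability. Its likelihood ratio is
$$\mathbb E\Big[\prod_{ij\in G}\frac{P^t_{ij}}{\bar P_{ij}}\prod_{ij\notin G}(1-x_{ij})\Big],\qquad x_{ij}=\frac{P_{ij}^t-\bar P_{ij}}{1-\bar P_{ij}} .$$

Integrating out leaves shows that the first product is a probability density for $(h_i)$. Under this density, different components of $G$ are independent. Each $h_i$ remains centred, as one sees by rooting its component at $i$. Hence $x_{ij}$ has mean zero unless $i$ and $j$ lie in the same component.

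Let $N(G)$ be the number of pairs in the same component. For large $n$ we have $|x_{ij}|\le2\rho\le1/2$, so $\log(1-x_{ij})\ge-x_{ij}-x_{ij}^2$. Jensen's inequality, followed by averaging over the $\bar\theta_i$, gives
$$\mathbb P_t(G)\ge\exp\big(-2\rho N(G)-2d^2\big)\,\mathbb P_1(G). \tag{11}$$

**Probability of a forest.** The operator with kernel $\bar\theta B\bar\theta'^T$ is a compression of the original operator. Its norm is at most $\lambda_1$ and its rank is at most $K$. Counting paths and cycles under $\mathbb P_1$ gives
$$\mathbb EN(G)\le n\sum_{j\ge1}(d\lambda_1)^j\le Cn,\qquad \mathbb E\,\#\{\text{cycles}\}\le K\sum_{j\ge3}(d\lambda_1)^j\le C .$$

Given the memberships, the absence of each cycle is a decreasing event of independent edges. By Harris's inequality such events are positively correlated. Using $1-p\ge e^{-2p}$ for $p\le1/2$, and then Jensen's inequality, we find that the graph is a forest with probability at least $e^{-2C}$.

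By Markov's inequality, for a large constant $C'$ the set $\mathcal G$ of forests with $N(G)\le C'n$ has $\mathbb P_1$-probability bounded below. By (11), both $\mathbb P_0$ and $\mathbb P_t$ are at least $c\,\mathbb P_1$ on $\mathcal G$. Their total variation distance therefore stays bounded away from one, and no estimator is consistent under both. ∎
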